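# Reinforcement learning in a prisoner's dilemma: a short proof and a corrected threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give a short proof, with a necessary correction, of Dolgopolov's characterization of two memoryless reinforcement learners in a prisoner's dilemma. The Q-values lie on a finite grid and experimentation vanishes. Under monotonicity conditions on updating and experimentation, one inequality decides whether the players cooperate or defect. The inequality in the November 2021 version of his paper is sufficient for cooperation but, as a counterexample shows, not necessary. I obtain the exact one and evaluate it for logit Q-learners with arbitrary, possibly unequal, learning rates and temperatures.

## 1. Introduction

Two learners who keep only a running estimate of the payoff from each action may end up cooperating in a prisoner's dilemma. Dolgopolov (2021) studies when they do so as experimentation becomes rare. His main result, stated in general as Corollary 3 and in closed form as Proposition 2, reduces the question to a defecting state $g^*$ and a cooperating state $g^{**}$. It compares the cost of moving from $g^*$ to $g^{**}$ with the cost of one experiment at $g^{**}$.

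The result cannot be proved exactly as printed, because two of its three cases are false (Example 1). A path from $g^*$ to $g^{**}$ can pause at other absorbing states, and their exit costs must be deducted from its cost. With this correction I prove all three cases (Theorem 1) and the explicit criteria for greedy and logit experimentation (Proposition 2). The hypotheses are those used in the original proofs. One of them, a monotonicity condition left implicit there, cannot be dropped (Example 2). Proposition 1 gives an exact characterization without it. All numbering and all remarks on errors refer to the November 2021 version. I have not had access to the text of the journal version (Dolgopolov, 2024) and make no claim about it.

The original proof builds a four-case order from a distance and two experimentation probabilities. It then follows the dynamics through each case to show that cheapest transitions approach $g^*$. I replace this with one extremal choice (Lemma 2). The only information needed about the play following an experiment is that a player who does not experiment never raises the smaller of her two Q-values. The same fact identifies the recurrent classes.

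Several ideas come from earlier work. The central role of $g^*$ and the deletion argument in Lemma 3 are Dolgopolov's. He builds on Waltman and Kaymak (2007, 2008), who treat high learning rates, and on the least-cost transitions of Newton and Sawa (2015). Deducting exit costs gives the modified cost of Ellison (2000); see also Levine and Modica (2016). The observation about the smaller Q-value appears, for learners with memory, in Liu, Xu and Zhao (2026, Lemma 2). Xu and Zhao (2026) prove that the Nash outcome is selected in a larger class of games when all experiments have equal cost, which excludes logit. My extremal choice resembles their lexicographic order, but assigns the roles of the two players separately for each set of states. This is what accommodates unequal costs.

Section 2 gives the model. Section 3 reduces stochastic stability to a shortest-path problem. Section 4 proves the characterization, applies it to the two rules, and gives the counterexamples.

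## 2. Preliminaries

Each of two players chooses $C$ (cooperate) or $N$ (defect). Abbreviate the payoffs $\pi_{NC}>\pi_{CC}>\pi_{NN}>\pi_{CN}$, with own action first, as $T>R>P>S$.

Player $i$ has a Q-value $x_i\in[S,R]$ for $C$ and a Q-value $y_i\in[P,T]$ for $N$. The values lie on a grid of mesh $\epsilon$ containing the four payoffs. A state is $g=(x,y)$, where $x=(x_1,x_2)$ and $y=(y_1,y_2)$. Put
$$g^*=((S,S),(P,P)),\qquad g^{**}=((R,R),(P,P)).$$

### 2.1. Unperturbed dynamics

Playing the profile $a$ takes $g$ to a state $F^a(g)$. The value of the action a player used moves strictly toward the payoff she received, without overshooting, unless it already equals that payoff. Her other value is unchanged. The update rule is otherwise arbitrary and may differ between players. Note that only $CC$ can raise an $x_i$.

An action is *greedy* if its value is at least that of the other action. Using a non-greedy action is an *experiment*. In the unperturbed process, exactly the greedy profiles have positive probability.

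### 2.2. Perturbed dynamics

For $\beta>0$, profile $a$ is played at $g$ with probability $p_\beta(a\mid g)$. The resulting chain is assumed irreducible on a set of states containing $g^*$ and $g^{**}$, and only these states are considered. If all profiles have positive probability, the states reachable from $g^*$ form such a set, since repeating $CN$, then $NC$, then $NN$ always leads back to $g^*$.

**Assumption 1.** The costs $c(g,a)=\lim_{\beta\to0}-\beta\log p_\beta(a\mid g)$ exist, and are infinite only for profiles never played at $g$. Where $CC$ or $NN$ is the only greedy profile, let $e_i(g)$ be the cost of an experiment by player $i$ alone.

(a) $c(g,a)=0$ if and only if $a$ is greedy at $g$.

(b) Where the $e_i$ are defined, a joint experiment costs strictly more than each $e_i(g)$.

(c) $e_i(g')\le e_i(g)$ if both are defined, the states have the same greedy profile, and at $g'$ player $i$'s greedy value is no higher and her other value no lower than at $g$.

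Parts (b) and (c) are conditions (vi) and (vii) of Dolgopolov (2021) in the form in which he applies them. He uses (vi) as a strict inequality between costs after his Corollary 1, and (vii) with weak inequalities in his Corollary 2. Experiments need not be independent.

Let $\mathcal A$ be the set of absorbing states of the unperturbed process. An *arc* $g\to h$ joins two distinct states of $\mathcal A$. Its cost $C(g,h)$ is the least total cost of a sequence of plays leading from $g$ to $h$. A *tree rooted at* $h$ has one arc out of each state of $\mathcal A\setminus\{h\}$ and no cycles. The set $SS$ of *stochastically stable* states consists of the roots of the trees of least total cost.

The meaning of $SS$ comes from the standard tree theorem, the only outside result used here (Freidlin and Wentzell, 1984, Chapter 6; Young, 1993, Theorem 4). Suppose every state has a zero-cost path to $\mathcal A$. Then the stationary distribution $\mu_\beta$ satisfies $\mu_\beta(SS)\to1$ as $\beta\to0$. If also $p_\beta(a\mid g)e^{c(g,a)/\beta}$ has a positive finite limit whenever $c(g,a)<\infty$, then every state of $SS$ has positive limiting probability. The greedy and logit rules below have this property.

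**Definition 1.** The *radius* of $g\in\mathcal A$ is $\rho(g)=\min_{h\in\mathcal A\setminus\{g\}}C(g,h)$. The *net cost* of an arc $g\to h$ is $C(g,h)-\rho(g)\ge0$, and the arc is *free* if this is zero. A *route* is a sequence of consecutive arcs. Let $d(h)$ be the least net cost of a route from $g^*$ to $h$, with $d(g^*)=0$.

## 3. General results

Assumption 1 holds throughout this section.

### 3.1. Recurrent classes (unperturbed process)

Call a state *defecting* if $y_i=P>x_i$ for both players, and *cooperating* if $x_i=R>y_i$ for both. These states are absorbing. The first lemma shows that there are no other recurrent classes, so they make up $\mathcal A$.

**Lemma 1.** *From every state there is a zero-cost path to a defecting or a cooperating state. In the second case, any player who uses $N$ along the path ends with a smaller $y_i$ than she started with.*

*Proof.* Let both players act greedily, breaking ties in favor of $N$. Only the greedy value is updated, so $\min(x_i,y_i)$ never rises. It falls strictly whenever $i$ switches from $N$ to $C$, because $y_i$ has then dropped below $x_i$. The grid is finite, so the profile is eventually constant. It cannot be $CN$ or $NC$, since the cooperator's $x_i$ would reach $S<y_i$.

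If it is $CC$, the path reaches a cooperating state. A player who used $N$ has switched to $C$, so her final $y_i=\min(x_i,y_i)$ is below her initial $y_i$.

If it is $NN$, the path reaches $y=(P,P)$ with $x_1,x_2\le P$. Let each player with $x_i=P$ in turn cooperate once alone, followed by $NN$ until $y=(P,P)$ again. These plays are greedy and end at a defecting state. ∎

### 3.2. Stochastically stable states (perturbed process)

**Lemma 2.** *Every nonempty set $X\subseteq\mathcal A\setminus\{g^*\}$ has a free arc leaving it. Moreover,*
$$\rho(g)=\min\{e_i(g):x_i>S\}<\rho(g^*)\quad\text{for defecting } g\ne g^*,\tag{1}$$
$$\rho(g)=\min\{e_1(g),e_2(g)\}\le\rho(g^{**})\quad\text{for cooperating } g.\tag{2}$$

*Proof.* Suppose $X$ contains a defecting state, and take such a state $g$ with $x_1+x_2$ least. A path from $g$ to another absorbing state must change $x$. The first play to do so is either $CC$ or a lone experiment by a player with $x_i>S$. Since $y_i\ge P$ always, (b) and (c) show that it costs at least the minimum in (1). The experiment attaining that minimum, followed by repeated $NN$, leads to a defecting state with smaller $x_1+x_2$. This is a free arc leaving $X$.

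Taking $X=\{g\}$ gives the equality in (1). From $g^*$, the first play that changes $x$ must be $CC$ at $x=(S,S)$. By (b) and (c) it costs more than each $e_i(g)$, which gives the inequality.

Now suppose all states of $X$ are cooperating. On cooperating states, (c) makes $e_i$ a nonincreasing function of $y_i$ alone. Let $m_i$ be the least value of $y_i$ on $X$, and label the players so that $e_1(m_1)\le e_2(m_2)$. Among the states of $X$ with $y_2=m_2$, choose $g$ with $y_1$ greatest. Then
$$e_1(g)\le e_1(m_1)\le e_2(m_2)=e_2(g),$$
so by (b) every play that changes $g$ costs at least $e_1(g)$.

Let player 1 experiment alone, and follow the path of Lemma 1 to $h\in\mathcal A$. Suppose $h$ is cooperating. If player 2 used $N$, then $y_2(h)<m_2$ by Lemma 1. If she did not, then $y_2(h)=m_2$ and every $N$ by player 1 earned $T$, so $y_1(h)>y_1(g)$. Thus $h\notin X$, as is also true if $h$ is defecting. Hence $g\to h$ is a free arc leaving $X$. Taking $X=\{g\}$ gives the equality in (2), and (c) gives the inequality. ∎

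**Proposition 1.** *Under Assumption 1, $SS$ is the set of minimizers of $d(h)-\rho(h)$ on $\mathcal A$. Each of them is $g^*$ or a cooperating state.*

*Proof.* A tree rooted at $h$ costs $\sum_{g\in\mathcal A}\rho(g)-\rho(h)$ plus the net cost of its arcs. It contains a route from $g^*$ to $h$, so its net cost is at least $d(h)$.

To attain this bound, start from a route of net cost $d(h)$ without repeated states. While the set $X$ of unattached states is nonempty, attach one of them by a free arc leaving $X$. This proves the first claim.

For defecting $h\ne g^*$, (1) gives $d(h)-\rho(h)>-\rho(g^*)=d(g^*)-\rho(g^*)$. ∎

## 4. Cooperation and defection

Write $g'\succeq g$ if $x_i'\ge x_i$ and $y_i'\le y_i$ for both players. The reduction to two states needs the following condition. Both of its parts are used in the proof of Lemma 5 of Dolgopolov (2021).

**Assumption 2.** If $g'\succeq g$, then $c(g',CC)\le c(g,CC)$ and $F^{CC}(g')\succeq F^{CC}(g)$.

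**Lemma 3.** *Under Assumptions 1 and 2, any route from $g^*$ to a cooperating state can be replaced, at no greater net cost, by a route to $g^{**}$ whose other states are defecting.*

*Proof.* Cut the route after its first arc $g\to h$ into a cooperating state. From a cheapest sequence of plays for this arc, delete every play other than $CC$. The new sequence keeps $y=(P,P)$, and the deleted plays did not raise $x$. By induction and Assumption 2, each remaining play is made at a state $\succeq$ the original one and costs no more. The new sequence ends at a state $\succeq h$ with $y=(P,P)$, which is $g^{**}$. So $C(g,g^{**})\le C(g,h)$. ∎

Define
$$\Gamma=\rho(g^*)+d(g^{**}),\qquad r=\min\{e_1(g^{**}),e_2(g^{**})\}.$$
Thus $\Gamma$ is the least cost of a route from $g^*$ to $g^{**}$ after deducting the radii of its intermediate states. The number $r$ is Dolgopolov's $c_L(g^{**})$.

**Theorem 1.** *Under Assumptions 1 and 2:*

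*(i) if $\Gamma<r$, then $g^{**}\in SS$ and every state of $SS$ is cooperating;*

*(ii) if $\Gamma>r$, then $SS=\{g^*\}$;*

*(iii) if $\Gamma=r$, then both $g^*$ and $g^{**}$ belong to $SS$.*

*Proof.* Among cooperating states, $g^{**}$ minimizes $d$ by Lemma 3 and maximizes $\rho$ by (2). The value of $d-\rho$ at $g^{**}$ minus its value at $g^*$ is $\Gamma-r$. Apply Proposition 1. ∎

I now turn to two specific rules. In both, the players choose independently and $k_1,k_2>0$ are constants.

- Under the *greedy rule*, player $i$ randomizes uniformly with probability $k_i\eta$ and otherwise picks a greedy action uniformly. With $\eta=e^{-1/\beta}$, the cost of a profile is the number of players who experiment.
- Under the *logit rule*, she picks an action of value $Q$ with probability proportional to $e^{Q/(k_i\beta)}$. Her experiment costs $|x_i-y_i|/k_i$, and the two players' costs add.

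Both rules satisfy Assumption 1.

*Q-learning* with rate $\alpha_i\in(0,1]$ replaces a value $Q$, after payoff $\pi$, by $(1-\alpha_i)Q+\alpha_i\pi$ rounded to the nearest grid point, upward at midpoints. As Section 2.1 requires, a value different from $\pi$ always moves at least one grid step. This update is nondecreasing in $Q$, so logit Q-learners satisfy Assumption 2.

Let $q_{i,l}$ be the value of $x_i$ after $l$ plays of $CC$ starting from $x_i=S$. Up to a rounding error of at most $\epsilon/\alpha_i$, it equals $R-(1-\alpha_i)^l(R-S)$. Label the players so that $k_1\ge k_2$, write $t^+=\max(t,0)$, and put
$$u_l=\frac{(P-q_{1,l})^+}{k_1},\qquad v_l=\frac{(P-q_{2,l})^+}{k_2}.$$
Both sequences are nonincreasing and eventually zero, and $0<u_0\le v_0$.

**Proposition 2.** *(i) Under the greedy rule, $SS=\{g^*\}$ for every update rule of Section 2.1.*

*(ii) For logit Q-learners with $k_1\ge k_2$, Theorem 1 holds with $r=(R-P)/k_1$ and*
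$$\Gamma=u_0+v_0+\min_{m\ge0:\ v_m\ge u_0}\Big\{m\,u_0+\sum_{l\ge1}\max(u_l,v_{m+l})\Big\}.\tag{3}$$

*Proof.* (i) By (1) and (2), every absorbing state other than $g^*$ has radius 1. Reaching one from $g^*$ requires a joint experiment, so $\rho(g^*)\ge2$. Apply Proposition 1.

(ii) The value of $r$ is immediate. Put $\delta_i=(P-x_i)^+/k_i$, and let
$$\chi(x)=\begin{cases}u_0&\text{if }x_1=S,\\ \max(\delta_1,\delta_2)&\text{if }x_1>S.\end{cases}$$
A play of $CC$ costs at least $\delta_1+\delta_2\ge\chi(x)$, and costs exactly $\delta_1+\delta_2$ when $y=(P,P)$. By (1) and $u_0\le v_0$,
$$\delta_1+\delta_2-\rho(g)=\chi(x)\quad\text{at every defecting }g\ne g^*.\tag{4}$$

*Lower bound.* Take a route attaining $\Gamma$ with no repeated states and, by Lemma 3, only defecting intermediate states. Write it out as a sequence of plays, continued by $CC$ forever at $g^{**}$. Deduct the radius of each intermediate state from the next play that changes $x$. By the proof of Lemma 2, no play is left with a negative contribution.

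Number the plays of $CC$ as $0,1,2,\dots$. Play 0 contributes at least $u_0+v_0$. By (4), each later one contributes at least $\chi(x)$.

Let $m$ be the largest index such that $v_m\ge u_0$ and play $m$ is made at $x_1=S$. The index 0 qualifies. Only $CC$ raises $x$, and the update is nondecreasing. Hence at play $l$ we have $\delta_2\ge v_l$, and also $\delta_1\ge u_{l-m}$ if $l\ge m$.

- For $1\le l\le m$, we have $\chi\ge\min(u_0,v_l)=u_0$.
- For $l>m$, we have $\chi\ge\max(u_{l-m},v_l)$. This is clear if $x_1>S$. If $x_1=S$, it holds because the choice of $m$ forces $v_l<u_0$.

Summing gives the lower bound in (3).

*Upper bound.* Fix $m$ with $v_m\ge u_0$. Play $CC$ repeatedly from $g^*$, but before each of the plays $l=1,\dots,m$ return to $x_1=S$ and $y=(P,P)$, as follows. Play $CN$ while $x_1\ge P$, then $NN$ until $y=(P,P)$. These plays are greedy, since $\delta_2=v_l>0$. Then let player 1 experiment alone, each time followed by $NN$ until $y=(P,P)$, until $x_1=S$. These arcs are free by (1), since $\delta_1\le u_0\le v_l=\delta_2$.

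Take the absorbing states visited as the route. Play 0 contributes $u_0+v_0$, and plays $1,\dots,m$ contribute $u_0$ each by (4). For $l\ge1$, play $m+l$ contributes $\max(u_l,v_{m+l})$: by (4) if both terms are positive, and because the sum equals the maximum otherwise. ∎

**Corollary 1.** *Consider logit Q-learners with $\alpha_1=\alpha_2$ and $k_1=k_2$, and write $q_l=q_{i,l}$. Case (i), (ii) or (iii) of Theorem 1 holds according as*
$$2(P-S)+\sum_{l\ge1}(P-q_l)^+$$
*is less than, greater than or equal to $R-P$.*

*Proof.* Here $v_1<v_0=u_0$, so only $m=0$ occurs in (3). ∎

Dolgopolov's Corollary 3 has $C(g^*,g^{**})$ in place of $\Gamma$, and his Proposition 2 evaluates it as $\sum_{l\ge0}(u_l+v_l)$. The route with a single arc gives $\Gamma\le C(g^*,g^{**})$, so his sufficient condition for cooperation follows from Theorem 1. His logit criterion also agrees with (3) when $u_1=v_1=0$, that is, for high learning rates. In general, his other two cases fail.

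**Example 1 (the correction is necessary).** Take logit Q-learners on the integer grid with
$$(S,P,R,T)=(0,29,100,120),\qquad \alpha_i=1/5,\qquad k_i=1.$$
Then $q_0,q_1,q_2=0,20,36$ exactly. The printed criterion compares $2(29+9)=76$ with $r=71$ and gives $SS=\{g^*\}$. But $\Gamma=58+9=67<71$, so the players cooperate.

This can be checked without trees. For $g\ne h$, stationarity gives
$$\mu_\beta(h)\Pr(\text{leave }h)\ge\mu_\beta(g)\Pr(g\to h),$$
where both probabilities refer to one step. Multiply these inequalities along repeated $CC$ from $g^*$ to $g^{**}$. The first two plays have probabilities of order $e^{-58/\beta}$ and $e^{-18/\beta}$, and the others are greedy. The state $((20,20),(29,29))$ is left with probability of order $e^{-9/\beta}$, and $g^{**}$ with probability of order $e^{-71/\beta}$. Hence
$$\mu_\beta(g^{**})/\mu_\beta(g^*)\ge\text{const}\cdot e^{4/\beta},$$
so $\mu_\beta(g^*)\to0$. With $P=28$ instead, the printed criterion gives a tie at 72, while $\Gamma=64$ and again $g^*\notin SS$.

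**Example 2 (Assumption 2 cannot be dropped).** Let $R>P+\epsilon$. Let $x_i$ jump to the payoff received, while $y_i$ moves one grid step toward it. Charge 1 for each non-greedy $C$ and 4 for each non-greedy $N$, except that $CC$ costs 5 at $g^*$. Assumption 1 holds, $g^*$ is the only defecting state, and every cooperating state has radius $r=4$. Playing $CN$ and then $CC$ leads from $g^*$ to a cooperating state at cost 3, so $g^*\notin SS$ by Proposition 1.

On a route to $g^{**}$ without repeated states, deduct each intermediate radius from the play that leaves that state. Consider the last $CC$ played at $x=(S,S)$. If it is played at $g^*$, it costs 5. Otherwise it costs 2 and some $y_i>P$, so $NN$ must be played later. The last $NN$ costs 8 if $x=(R,R)$. If only one $x_i$ equals $R$, it costs 4 and bears no deduction. Either way it contributes at least 4. Hence $\Gamma=5>r$, and neither $g^*$ nor $g^{**}$ is stochastically stable.

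## 5. Conclusion

The characterization rests on one property: every nonempty set of absorbing states that omits $g^*$ has a free arc leaving it. This turns the search over trees into a shortest-path problem, and monotonicity then leaves only two states to compare.

The qualitative conclusions of Dolgopolov (2021) for the two rules survive. Greedy experimentation selects defection, while logit experimentation can select cooperation, by a criterion that does not involve the temptation payoff $T$. The region of cooperation is larger than the November 2021 formula indicates, because learners can reach cooperation in stages.

## References

Dolgopolov, A. (2021). Reinforcement learning in a prisoner's dilemma. Working paper, European University Institute, November 2021.

Dolgopolov, A. (2024). Reinforcement learning in a prisoner's dilemma. *Games and Economic Behavior* 144, 84–103.

Ellison, G. (2000). Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Review of Economic Studies* 67, 17–45.

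Freidlin, M. I. and A. D. Wentzell (1984). *Random Perturbations of Dynamical Systems*. Springer.

Levine, D. K. and S. Modica (2016). Dynamics in stochastic evolutionary models. *Theoretical Economics* 11, 89–131.

Liu, H., Z. Xu and W. Zhao (2026). Memory-based algorithmic collusion. arXiv:2612.18408.

Newton, J. and R. Sawa (2015). A one-shot deviation principle for stability in matching problems. *Journal of Economic Theory* 157, 1–27.

Waltman, L. and U. Kaymak (2007). A theoretical analysis of cooperative behavior in multi-agent Q-learning. *IEEE International Symposium on Approximate Dynamic Programming and Reinforcement Learning*, 84–91.

Waltman, L. and U. Kaymak (2008). Q-learning agents in a Cournot oligopoly model. *Journal of Economic Dynamics and Control* 32, 3275–3293.

Xu, Z. and W. Zhao (2026). Memoryless algorithmic collusion: Sure to fail, slow to fall. arXiv:2409.01147, version of August 2026.

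Young, H. P. (1993). The evolution of conventions. *Econometrica* 61, 57–84.
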